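# Set Forecasting with a Panel Tobit Model and a Common Shock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Moon, and Schorfheide (2023) give conditions under which the fraction of units covered by their panel Tobit set forecasts converges to the nominal level $1-\alpha$. We determine the cost of this property beyond one step ahead, when future regressors contain a common shock. If the shock has an everywhere positive density and latent means are bounded on average, the property forces the average length of any set forecast to diverge. For bounded latent means and Normal idiosyncratic errors with common variance $\sigma^2$, we obtain the minimal length to first order. Root-$N$ convergence in probability costs $(1-\alpha)\sigma\sqrt{8\ln N/(3\ln\ln N)}$, whatever the density of the shock. Under a Normal shock, root-$N$ convergence in mean square costs an explicit multiple of $\sqrt{\ln N}$.

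JEL CLASSIFICATION: C23, C24, C53

KEY WORDS: Average coverage, common shocks, lower bounds, multi-step forecasts, panel data, Tobit model.

## 1 Introduction

This paper asks how long set forecasts for a panel of censored outcomes must be if a prescribed fraction of them is to contain the realized values. Liu, Moon, and Schorfheide (2023), henceforth LMS, forecast the loan charge-off rates of $N$ banks with highest posterior density (HPD) sets. Their Theorem 2.1 gives conditions under which the cross-sectional coverage frequency converges to $1-\alpha$. A regulator then knows in advance what share of banks will fall outside their sets.

The theorem is stated for a generic horizon, and its proof uses independence of the future outcomes given the data and the common parameters. This is appropriate one step ahead, the case in their application, or when the regressor path is given. Two steps ahead, next quarter's unemployment and house prices are unknown and move all banks together.

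The resulting randomness in the coverage frequency is not obviously unavoidable. A forecaster who is judged on the cross section can hedge, placing some sets high and others low, so that a shock that pushes some banks out of their sets pushes others in. We determine how much hedging can achieve, and make three contributions.

First, we show that the conclusion of the LMS theorem can fail at horizon two, and that no forecast of bounded average length restores it. The impossibility requires only a common shock with an everywhere positive density and latent outcomes that are bounded on average.

Second, for bounded latent means and homoskedastic Normal errors, we derive the minimal length for a given rate of convergence, including its constant. We treat convergence in probability under any shock density, and convergence in mean square under a Normal shock. Censoring enters the constants because a set covers either all negative latent values or none of them. The lower bounds apply even to a forecaster who knows every parameter and latent state. They are attained by forecasts that ignore the data.

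Third, we obtain lower bounds of the same orders when latent means are only bounded on average and error variances are heterogeneous but bounded away from zero. We also consider a vanishing Normal shock with known means. In that case root-$N$ convergence in mean square is possible at bounded length if and only if the variance of the shock decays polynomially in $N$.

Average coverage goes back to Wahba (1983) and Nychka (1988), and Armstrong, Kolesár, and Plagborg-Møller (2022) make it robust to the prior. Kim and Sen (2026) study shortest sets under a marginal coverage constraint, and Ohn (2026) gives minimax bounds for conformal highest-density sets. These papers deal with an unknown distribution, whereas our obstacle is present when the distribution is known. It is familiar that common shocks leave cross-sectional averages random (Andrews, 2005). Efron (2010), Schwartzman and Lin (2011), and Delattre and Roquain (2016) quantify this for fixed thresholds through Hermite expansions. We use the same expansion but optimize over the sets.

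The closest mathematical work concerns Gaussian mixtures. Polyanskiy and Wu (2014) bound the error in approximating a Normal law by mixtures with bounded locations, with different constants in the upper and lower exponents; see also Ma, Wu, and Yang (2024). Polyanskiy and Wu (2020) construct mixtures with locations in $[-a,a]$ that are flat near the origin to order $\exp(-Ca^2\ln a)$, which is the order behind our Theorem 2. Our problem adds censoring, constrains length rather than support, and calls for matching constants. We borrow the restricted-range method for weighted polynomials (Saff and Totik, 1997), where the numbers $\sqrt{2d}$ and $\sqrt{8d/3}$ are classical. We also borrow the combination of an obstacle problem with Hörmander's estimate, used for instance by Ameur, Hedenmalm, and Makarov (2010).

Section 2 sets up the model and presents the impossibility result. Section 3 gives the minimal lengths, and Section 4 concludes. All proofs are in the Appendix.

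## 2 Model Specification and Coverage Criteria

### 2.1 Multi-Step Outcomes

The LMS model is
$$
y_{it}=\max\{y_{it}^*,0\},\qquad y_{it}^*=\lambda_i+\rho y_{it-1}^*+\beta'x_{it-1}+u_{it},\qquad u_{it}\sim N(0,\sigma_i^2).
$$
Fix an origin $T$ and a horizon $h\ge2$. Suppose that $x_{iT+h-1}=\tilde x_i+\nu$, where $\nu$ is a nationwide innovation that is independent of the data and of all other determinants of the outcomes. The terms $\tilde x_i$ may include regional shocks and feedback from past charge-offs.

Put $W=\beta'\nu$, and let $\sigma\ge0$ be a nonrandom lower bound for the $\sigma_i$. Splitting an independent $N(0,\sigma^2)$ component off $u_{iT+h}$ and dropping the time subscript gives
$$
y_i=\max\{\mu_i+W+\sigma e_i,\,0\},\qquad e_i\overset{iid}{\sim}N(0,1). \tag{1}
$$
The latent means $\mu_i$ collect all remaining terms. They may be random and cross-sectionally dependent. All our results are statements about (1).

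### 2.2 Set Forecasts and Their Evaluation

A *forecast* is a collection of possibly random Borel sets $C_1,\dots,C_N\subset[0,\infty)$ such that $(\mu_{1:N},C_{1:N})$, $W$, and $e_{1:N}$ are mutually independent. The sets may thus depend on the data, on the $\mu_i$, and on a randomization device. Define the coverage frequency and the expected average length by
$$
c_N=\frac1N\sum_{i=1}^N\mathbb I\{y_i\in C_i\},\qquad L_N=\frac1N\sum_{i=1}^N\mathbb E|C_i|,
$$
where $|C|$ is Lebesgue measure.

Fix $\alpha\in(0,1)$ and a tolerance $\varepsilon_N\to0$ with $N\varepsilon_N^2\ge1$. We consider two requirements:
$$
c_N-(1-\alpha)=O_p(\varepsilon_N), \tag{P}
$$
$$
\mathbb E\big[(c_N-(1-\alpha))^2\big]\le\varepsilon_N^2\quad\text{for all large }N. \tag{MS}
$$
Let $\Lambda_N=\ln(1/\varepsilon_N^2)$. The root-$N$ rate corresponds to $\Lambda_N=\ln N$.

### 2.3 An Example and an Impossibility Result

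Let $h=2$ and $\alpha=0.1$. Suppose it is known that $\lambda_i=\rho=0$, $\beta=1$, and $\sigma_i^2=1-r$ for some $r\in(0,1)$. Let $x_{it}=\nu_t$ be iid $N(0,r)$ over time. Every unit then receives the HPD set $[0,z]$ with $z=\Phi^{-1}(0.9)$.

The posterior of the common parameters is a point mass, so assumptions (i)–(v) of Theorem 2.1 in LMS hold. Nevertheless, $c_N$ converges to the nondegenerate random variable $\Phi\big((z-W)/\sqrt{1-r}\big)$. By (A.1) below, its variance is at least $\phi(z)^2r\approx0.031r$. For the $N=2{,}576$ banks in their residential real estate sample, this exceeds the binomial variance $0.09/N$ once $r\ge0.0012$.

The failure is not specific to HPD sets.

**Theorem 1.** *Let $\sigma\ge0$, and let $W$ have a fixed density that is positive on $\mathbb R$.*

*(i) If $N^{-1}\sum_i|\mu_i|=O_p(1)$ and $c_N\to_p1-\alpha$, then $N^{-1}\sum_i|C_i|\to_p\infty$.*

*(ii) If $W\sim N(0,\tau^2)$ and $N^{-1}\sum_i\mathbb E|\mu_i|=O(1)$, then (MS) implies $L_N\ge(1-\alpha-o(1))\,\tau\sqrt{2\Lambda_N}$.*

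Since $\sigma=0$ is allowed, the theorem accommodates the lognormal mixtures that LMS use for $\sigma_i^2$.

## 3 The Minimal Length of Set Forecasts

From now on $\sigma>0$ is fixed. We say that *the minimal length is $\ell_N$* under a requirement if every sequence of forecasts that meets it has $L_N\ge(1-o(1))\ell_N$, and some sequence that meets it has $L_N\le(1+o(1))\ell_N$.

### 3.1 Convergence in Probability

**Theorem 2.** *Suppose that $|\mu_i|\le m$ for a constant $m$ and that $W$ has a fixed Lebesgue density. Under (P) the minimal length is*
$$
(1-\alpha)\,\sigma\sqrt{\frac{8\,\Lambda_N}{3\ln\Lambda_N}}. \tag{2}
$$
*It is attained by randomized forecasts that use neither the data nor the $\mu_i$.*

The size of the common shock does not appear in (2). To first order, a small shock is as costly as a large one.

For comparison, let $\mu_i=0$ and consider the simple hedge that gives one long interval $[0,b]$ to a fraction $1-\alpha$ of the units and the empty set to the rest. Normal tail bounds show that it needs length $(1-\alpha+o(1))\sigma\sqrt{\Lambda_N}$, which exceeds (2) by an unbounded factor. The optimal forecast modifies this hedge on a vanishing fraction of the units. Their sets, which need not contain zero, cancel the coverage lost above $b$.

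### 3.2 Convergence in Mean Square

Let $W\sim N(0,\tau^2)$, $s^2=\tau^2+\sigma^2$, and $r=\tau^2/s^2$. Define
$$
k=(1-r^2)^{-1/2},\qquad q=\frac{1-\sqrt{1-r^2}}{r}.
$$
Let $p\in(q^2,q)$ solve
$$
\sum_{j=1}^\infty\frac{(p/q)^j-q^j}{1-p^j}=\frac12. \tag{3}
$$
The left-hand side increases from $0$ to $\infty$ on this interval, so $p$ exists and is unique. Put
$$
J(r)=\frac{k\ln(1/p)}{2}\cdot\frac{\sum_{j\in\mathbb Z}(p/q)^j(1+p^j)^{-2}}{\sum_{j\in\mathbb Z}(p/q)^j(1+p^j)^{-1}},\qquad J_0(r)=\frac{k\ln(1/q)}2. \tag{4}
$$

**Theorem 3.** *Suppose that $|\mu_i|\le m$ and $W\sim N(0,\tau^2)$ with $\tau>0$ fixed. Under (MS) the minimal length is*
$$
(1-\alpha)\,s\sqrt{\Lambda_N/J(r)}. \tag{5}
$$
*It is attained by randomized forecasts that use neither the data nor the $\mu_i$.*

The proof converts the choice of sets into an extremal problem for entire functions, which we solve with a conformal map of an annulus. Equation (3) places one end of the hedging range at the censoring point.

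### 3.3 Unbounded Heterogeneity and Weak Shocks

In a dynamic model the $\mu_i$ are typically unbounded. Units far above zero are then practically uncensored and may help with the hedge. The next result limits the possible gain.

**Theorem 4.** *In Theorems 2 and 3, replace $|\mu_i|\le m$ by $N^{-1}\sum_i\mathbb E|\mu_i|\le m$.*

*(i) The lower bounds hold with $8/3$ replaced by $2$ in (2), and with $J$ replaced by $J_0$ in (5).*

*(ii) If the $\mu_i$ are nonrandom and known, the lengths (2) and (5) remain attainable.*

Part (i) applies to the dynamic model with any fixed $(\rho,\beta)$, provided that $\sigma_i\ge\sigma$ and that $\lambda_i$, $y_{i0}^*$, $\sigma_i$, and the regressors have bounded first absolute moments. Table 1 shows that the constants in the two parts are close.

**Table 1: Length under (MS), in Units of $(1-\alpha)s\sqrt{\Lambda_N}$**

| | $r=0.01$ | $r=0.1$ | $r=0.5$ |
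|---|---|---|---|
| Lower bound of Theorem 1, $\sqrt{2r}$ | 0.14 | 0.45 | 1.00 |
| Lower bound of Theorem 4, $J_0^{-1/2}$ | 0.61 | 0.82 | 1.15 |
| Minimal length of Theorem 3, $J^{-1/2}$ | 0.65 | 0.83 | 1.15 |
| Simple hedge, $\sqrt{1+r}$ | 1.00 | 1.05 | 1.22 |

*Notes:* Entries are first-order asymptotic constants, not finite-sample lengths.

LMS estimate that local economic conditions have small effects on charge-offs. This suggests letting the common shock shrink with $N$.

**Theorem 5.** *Let the $\mu_i$ be nonrandom and known, with $N^{-1}\sum_i|\mu_i|\le m$. Let $W\sim N(0,\tau_N^2)$ with $0<\tau_N\to0$, and put $r_N=\tau_N^2/(\tau_N^2+\sigma^2)$ and $d_N=\Lambda_N/\ln(1/r_N)$.*

*(i) Requirement (MS) can be met with bounded $L_N$ if and only if $d_N$ is bounded.*

*(ii) If $d_N\to\infty$ and $|\mu_i|\le m$, the minimal length under (MS) is $(1-\alpha)\sigma\sqrt{8d_N/3}$.*

At the root-$N$ rate, the condition in (i) is that $r_N\le N^{-\gamma}$ eventually, for some $\gamma>0$. The HPD sets of Section 2.3 require $r_N=O(1/N)$. Hedging therefore tolerates much larger shocks at bounded length.

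## 4 Conclusion

When future regressors share a shock with a positive density, convergence of the coverage frequency is incompatible with bounded average length. With bounded means and homoskedastic Normal errors we found its exact first-order cost, and this cost can be met without looking at the data. At horizons beyond one, a realized coverage frequency close to the nominal level is therefore a poor target. Coverage is better assessed on average over forecast origins, or for forecasts made conditional on the regressor path. We have not determined the exact constants under unbounded heterogeneity or heteroskedasticity.

# Appendix

Section A derives the theorems from two lemmas, which are proved in Section B.

## A Proofs of the Theorems

### A.1 Proof of Theorem 1

Let $\xi_i=\mu_i+\sigma e_i$ and $c_N(w)=N^{-1}\sum_i\mathbb I\{\max(\xi_i+w,0)\in C_i\}$. This random function is independent of $W$, and $c_N=c_N(W)$. The set of $w\ge0$ at which unit $i$ is covered has measure at most $|C_i|+|\xi_i|$. Hence, for $B>0$,
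$$
\frac1N\sum_i|C_i|\ge(1-\alpha)B-\frac1N\sum_i|\xi_i|-\delta_N(B),\qquad \delta_N(B)=\int_0^B|c_N(w)-(1-\alpha)|\,dw.
$$

Let $p_W$ be the density of $W$. In part (i), $\int\mathbb E|c_N(w)-(1-\alpha)|\,p_W(w)\,dw\to0$. The expectation is bounded and $p_W>0$, so $\mathbb E\delta_N(B)\to0$ for every fixed $B$. Since $B$ is arbitrary, the claim follows.

In part (ii), the Cauchy–Schwarz inequality gives $\mathbb E\delta_N(B)\le\varepsilon_N(\int_0^B1/p_W)^{1/2}$. This tends to zero for $B=\tau\sqrt{2(1-\eta)\Lambda_N}$ and any $\eta\in(0,1)$. Take expectations in the display. $\blacksquare$

### A.2 Preliminaries and Two Lemmas

Let $g:\mathbb R\to[-1,1]$ be Borel. Let $a_j$ be its coefficients in the Hermite polynomials that are orthonormal for $Z\sim N(0,1)$, so that $\sum_ja_j^2\le1$. For standard jointly Normal $Z,Z'$ with correlation $r$, the Hermite generating function and Mehler's formula give
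$$
G(x):=\mathbb Eg(Z+x)=\sum_{j\ge0}\frac{a_jx^j}{\sqrt{j!}},\qquad S_r(g):=\mathbb E[g(Z)g(Z')]=\sum_{j\ge0}a_j^2r^j. \tag{A.1}
$$
By the Cauchy–Schwarz inequality,
$$
\Big|\sum_{j>d}\frac{a_jx^j}{\sqrt{j!}}\Big|\le\frac{|x|^{d+1}e^{x^2/2}}{\sqrt{(d+1)!}}. \tag{A.2}
$$

**Shifts.** We have $S_r(g)=\mathbb E\Gamma(Z)^2$, where $\Gamma(x)=\mathbb Eg(\sqrt r\,x+\sqrt{1-r}\,Z)$. Shifting $g$ by $t$ shifts $\Gamma$ by $a=t/\sqrt r$, and $\mathbb E\Gamma(Z+a)^2=\mathbb E[\Gamma(Z)^2e^{aZ-a^2/2}]$. Hölder's inequality and $|\Gamma|\le1$ yield
$$
S_r(g(\cdot+t))\le S_r(g)^{1-\theta}\exp\{t^2/(2r\theta)\},\qquad0<\theta<1. \tag{A.3}
$$

**Polynomials.** Let $\Pi$ have degree at most $d$, where $d\ge1$, and let $E\subset[-K,K]$ have measure at least $c>0$. The Remez inequality (Borwein and Erdélyi, 1995, Section 5.1) gives $\sup_{[-K,K]}|\Pi|\le(8K/c)^d\sup_E|\Pi|$. Expanding in Chebyshev polynomials, it follows that
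$$
\text{every coefficient of }\Pi\text{ is at most }C(K,c)^d\sup_E|\Pi|\text{ in absolute value.} \tag{A.4}
$$

**Small correlations.** As $r\to0$ we have $q\sim r/2$, and (3) gives $p/q\to1/3$. The sums in the numerator and denominator of (4) tend to $3/4$ and $1$, respectively. Thus
$$
J(r)/\ln(1/r)\to3/8,\qquad J_0(r)/\ln(1/r)\to1/2. \tag{A.5}
$$

**Lemma A.1.** *Fix $r\in(0,1)$, $\eta>0$, and $t_0\in\mathbb R$. As $R\to\infty$, we have $\int_0^Rg=o(R)$ uniformly over all $g$ with $|g|\le1$ that satisfy one of the following conditions:*

*(a) $g$ is constant on $(-\infty,t_0]$ and $S_r(g)\le\exp\{-(J(r)+\eta)R^2\}$;*

*(b) $S_r(g)\le\exp\{-(J_0(r)+\eta)R^2\}$.*

**Lemma A.2.** *Fix $\eta\in(0,1)$ and $t_0\ge0$. Call $g$ admissible if $g=0$ on $(-\infty,t_0]$, $|g|\le\eta$ on $(t_0,R]$, and $g=-1$ on $(R,\infty)$.*

*(i) For fixed $r\in(0,1)$ and all large $R$, some admissible $g$ has $S_r(g)\le\exp\{-(1-\eta)J(r)R^2\}$.*

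*(ii) For all large $R$, some admissible $g$ has $a_j=0$ for every $j\le3(1-\eta)R^2/8$.*

### A.3 Lower Bounds in Theorems 2 to 5

Let $J_*=J$ if $|\mu_i|\le m$, and $J_*=J_0$ otherwise. Let $\mathcal G$ be the $\sigma$-field generated by the means and the sets. Put $b=\sigma$ under (P) and $b=s$ under (MS), and define
$$
\psi_N(t)=\frac1N\sum_i\mathbb I\{\max(\mu_i+bt,0)\in C_i\},\qquad g_N=\psi_N-(1-\alpha).
$$
As in Section A.1, $L_N\ge b\,\mathbb E\int_0^\infty\psi_N-m$. If $|\mu_i|\le m$, then $g_N$ is constant on $(-\infty,-m/\sigma]$.

Fix $r$ and a nonrandom sequence $A_N\to\infty$. Lemma A.1, applied with $R^2=A_N/(J_*(r)+\eta)$ and arbitrary $\eta>0$, shows that
$$
\mathbb P\{S_r(g_N)\le e^{-A_N}\}\to1\quad\Longrightarrow\quad L_N\ge(1-\alpha-o(1))\,b\sqrt{A_N/J_*(r)}. \tag{A.6}
$$

**Requirement (MS).** Conditional on $\mathcal G$, the second moment of $\mathbb E[c_N|\mathcal G,W]-(1-\alpha)$ is $S_r(g_N)$. Jensen's inequality gives $\mathbb ES_r(g_N)\le\varepsilon_N^2$. By Markov's inequality, (A.6) applies with $A_N=\Lambda_N-\ln\Lambda_N$. This proves the mean-square bounds in Theorems 3 and 4.

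**Weak shocks.** In Theorem 5, the same argument gives $S_{r_N}(g_N)\le\Lambda_N\varepsilon_N^2$ with probability tending to one. For fixed $r>r_N$, Hölder's inequality in (A.1) gives
$$
S_r(g_N)\le S_{r_N}(g_N)^{\ln(1/r)/\ln(1/r_N)}.
$$
Along any subsequence with $d_N\to\infty$, (A.6) therefore applies with $A_N=(1-o(1))d_N\ln(1/r)$ and $b\to\sigma$. This proves necessity in part (i). Letting $r\to0$ and using (A.5) proves the lower bound in part (ii).

**Requirement (P).** Let $G$ and $a_j$ correspond to $g_N$. Then $\mathbb E[c_N|\mathcal G,W]-(1-\alpha)=G(W/\sigma)$, and the conditional variance of $c_N$ is at most $1/(4N)$. Hence $G(W/\sigma)=O_p(\varepsilon_N)$.

With probability tending to one, the $\mathcal G$-measurable set $\{x:|G(x)|\le\Lambda_N\varepsilon_N\}$ therefore has mass at least $1/2$ under the law of $W/\sigma$. Because this law has a fixed density, the set then meets $[-K,K]$ in Lebesgue measure at least $c$, for constants $K,c>0$.

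Let $D=\lceil\Lambda_N/\ln\Lambda_N\rceil$. Then $\sqrt{D!}=\varepsilon_N^{-1+o(1)}$, and $C^D=\varepsilon_N^{o(1)}$ for every constant $C>0$. On the event just described, (A.2) and (A.4) applied to the Taylor polynomial of $G$ of degree $D$ give
$$
|a_j|/\sqrt{j!}\le\varepsilon_N^{1+o(1)}\qquad\text{for all }j\le D.
$$
Fix $\eta\in(0,1)$ and put $d=\lfloor(1-\eta)D\rfloor$. Then $|a_j|\le\varepsilon_N^{\eta+o(1)}$ for $j\le d$. For fixed $r$ and large $N$,
$$
S_r(g_N)\le\varepsilon_N^{2\eta+o(1)}+r^{d+1}\le r^d.
$$
Apply (A.6) with $A_N=d\ln(1/r)$, and then let $\eta\to0$ and $r\to0$. By (A.5), this proves the remaining bounds in Theorems 2 and 4. $\blacksquare$

### A.4 Upper Bounds in Theorems 2 to 5

Let $\eta\le\alpha/2$, let $b$ be as above, and let $U_i$ be independent uniform variables on $(0,1)$. We turn an admissible $g$ into a forecast in one of two ways.

**Bounded means.** Take $t_0=0$ and
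$$
C_i=\{y\ge0:U_i\le(1-\alpha)(1+g(y/b))\}.
$$
Since $g$ vanishes on $(-\infty,0]$, censoring does not change its value. Therefore
$$
\mathbb E[c_N|\mu_{1:N},W]-(1-\alpha)=\frac{1-\alpha}N\sum_i\mathbb E\Big[g\Big(\frac{\mu_i+W+\sigma e_i}b\Big)\Big|\,\mu_i,W\Big]. \tag{A.7}
$$

**Known means.** The fraction $\pi_N$ of units with $\mu_i\ge-m/\eta$ is at least $1-\eta$. Take $t_0=m/(\eta\sigma)$ and give these units
$$
C_i=\{y\ge0:U_i\le(1-\alpha)\pi_N^{-1}(1+g((y-\mu_i)/b))\}.
$$
Give the other units the empty set. The threshold for $U_i$ lies in $[0,1]$, and censoring again does not change the value of $g$. Thus (A.7) holds with $\mu_i$ replaced by zero.

In both cases $L_N\le(1-\alpha)(1+\eta)bR+2m$, and the variance of $c_N$ given $(\mu_{1:N},W)$ is at most $1/(4N)\le\varepsilon_N^2/4$. It remains to control (A.7).

**Requirement (MS).** Use Lemma A.2(i) with $R^2=\Lambda_N/((1-2\eta)J(r))$. The second moment of (A.7) is at most $\sup_{|t|\le m/s}S_r(g(\cdot+t))$. This is $o(\varepsilon_N^2)$ by (A.3) with $\theta$ small.

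**Requirement (P).** Use Lemma A.2(ii) with $R^2=8d/(3(1-\eta))$ and $d=\lceil(1+\eta)\Lambda_N/\ln\Lambda_N\rceil$. By (A.2), $\sup_{|x|\le1/\eta}|G(x)|\le\varepsilon_N$ for large $N$. Hence (A.7) is at most $\varepsilon_N$ in absolute value whenever $|W|+m\le\sigma/\eta$.

**Weak shocks.** Use Lemma A.2(ii) to make $a_j=0$ for $j\le\lceil d_N\rceil$. Then $S_{r_N}(g)\le r_N\varepsilon_N^2$. A fixed $R$ suffices if $d_N$ is bounded, and $R^2=8\lceil d_N\rceil/(3(1-\eta))$ suffices if $d_N\to\infty$.

For Theorem 5(i), keep $\eta$ fixed. In all other cases, let $\eta\to0$ sufficiently slowly with $N$. $\blacksquare$

## B Proofs of the Lemmas

Fix $r$ and let $n=R^2$. For $z=x+iy\in\mathbb C$, put
$$
Q(z)=\frac{k^2}2\big(r|z|^2-\operatorname{Re}z^2\big)=-\frac{x^2}{2(1+r)}+\frac{y^2}{2(1-r)}.
$$

### B.1 A Dual Representation

Consider entire functions $f$ with $\|f\|^2=\int_{\mathbb C}|f|^2e^{-2nQ}<\infty$, where the integral is with respect to area. Multiplication by $e^{nk^2z^2/2}$ maps this space isometrically onto the Fock space with weight $e^{-nk^2r|z|^2}$. Its reproducing kernel is therefore
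$$
\mathcal K(z,z')=\frac{nk^2r}\pi\exp\big\{nk^2\big(rz\bar z'-z^2/2-\bar z'^2/2\big)\big\}.
$$
For real arguments, $\mathcal K$ equals $2kr$ times the density of $(Z/R,Z'/R)$. The functional $f\mapsto\int g(Rx)f(x)\,dx$ is represented by $\int g(Rx)\mathcal K(\cdot,x)\,dx$. This function is real on $\mathbb R$ and has squared norm $2krS_r(g)$.

Let $\mathcal H$ be the real Hilbert space of those $f$ that are real on $\mathbb R$. We conclude that
$$
\sup_{f\in\mathcal H,\ \|f\|\le1}\Big|\int_{\mathbb R}g(Rx)f(x)\,dx\Big|=\sqrt{2krS_r(g)},\qquad|f(z)|\le C\sqrt n\,\|f\|e^{nQ(z)}. \tag{B.1}
$$

### B.2 An Extremal Subharmonic Function

**Lemma B.1.** *Let $(I,J_*)=([0,1],J(r))$ in case (a), and $(I,J_*)=([-1,1],J_0(r))$ in case (b). There are a bounded open set $\Omega\supset I$ and a continuous subharmonic function $V$ on $\mathbb C$, with $V(\bar z)=V(z)$, such that:*

*(i) $V\le Q+J_*/2$, with equality outside $\Omega$;*

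*(ii) $V$ is harmonic in $\Omega\setminus I$ and vanishes on $I$;*

*(iii) $V$ is strictly decreasing on $[1,\infty)$, and in case (b) it is even.*

**Proof. Step 1: A conformal map.** In case (a), let
$$
P(\zeta)=\gamma\sum_{j\in\mathbb Z}\frac{(p/q)^j}{\zeta+p^j},
$$
where $\gamma>0$ is chosen so that $P(1)=1/2$. The series is meromorphic on $\mathbb C\setminus\{0\}$, with simple poles at the points $-p^j$. In case (b), let $P(\zeta)=1/(2\zeta)$ and read $p$ as $q$ throughout this proof.

In both cases $P$ is real and strictly decreasing on $(0,\infty)$, and $\operatorname{Im}P<0$ in the upper half-plane. Moreover,
$$
P(p\zeta)=P(\zeta)/q,\qquad J_*=-kP'(1)\ln(1/p). \tag{B.2}
$$
Put $\tilde P(\zeta)=P(1/\zeta)$ and
$$
z(\zeta)=P+\tilde P,\qquad w(\zeta)=k(P-\tilde P).
$$

The variable $t=\zeta+1/\zeta$ maps the annulus $1<|\zeta|<p^{-1/2}$ conformally onto an ellipse minus $[-2,2]$. In case (b), $z=t/2$. In case (a), let $d_j=p^j+p^{-j}$. Pairing the terms $j$ and $-j$ gives $z=F(t)$, where
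$$
F(t)=\gamma+\gamma\sum_{j\ge1}\Big[q^{-j}+q^j-\frac{(q^{-j}-q^j)(p^{-j}-p^j)}{t+d_j}\Big].
$$
Consequently,
$$
\frac{F(t)-F(t')}{t-t'}=\sum_{j\ge1}\frac{b_j}{(t+d_j)(t'+d_j)}\qquad\text{with }b_j>0.
$$
Taking $t'=\bar t$ shows that $\operatorname{Im}F(t)$ has the sign of $\operatorname{Im}t$. If $t$ and $t'$ lie in the closed upper half-plane and have real parts above $-d_1$, every summand has argument in $(-\pi,0]$, so the sum is nonzero. By symmetry, $F$ is injective on $\{\operatorname{Re}t>-d_1\}$. This half-plane contains the closed ellipse.

Finally, $F(2)=2P(1)=1$, and by (3),
$$
F(-2)=\gamma\Big[1-2\sum_{j\ge1}\frac{(p/q)^j-q^j}{1-p^j}\Big]=0.
$$
Let $\Omega$ be the image of the open ellipse. In both cases $z(\cdot)$ maps the annulus conformally onto $\Omega\setminus I$, preserving upper and lower halves. It maps the unit circle onto $I$ and the outer circle onto the analytic curve $\partial\Omega$.

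**Step 2: Definition of $V$.** The function $wz'$ is holomorphic near the closed annulus, because $z'(-1)=0$ cancels the only possible pole of $w$. On the unit circle $z$ is real and $w$ is imaginary, so $\operatorname{Re}(w\,dz)=0$ there. Hence
$$
V(z(\zeta))=\operatorname{Re}\int_1^\zeta wz'\,d\zeta
$$
is single-valued and continuous on $\overline\Omega$. It satisfies (ii) and $V(\bar z)=V(z)$, and its gradient is given by $V_x-iV_y=w$.

On the outer circle $1/\zeta=p\bar\zeta$, so $\tilde P=\bar P/q$ by (B.2). Using $r=2q/(1+q^2)$, we find there
$$
\operatorname{Re}w=-k\frac{1-q}{1+q}\,x=-\frac x{1+r},\qquad-\operatorname{Im}w=k\frac{1+q}{1-q}\,y=\frac y{1-r}.
$$
Thus $\nabla V=\nabla Q$ on $\partial\Omega$, and $V-Q$ equals a constant $\kappa$ on this curve. Set $V=Q+\kappa$ outside $\Omega$.

**Step 3: The constant.** By (B.2), the function
$$
\Xi(\zeta)=\frac{\zeta(wz'-zw')}{2k}=\zeta(P\tilde P'-\tilde PP')
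$$
is invariant under $\zeta\mapsto p\zeta$. In case (a), $z$ has a double zero and $w$ a simple pole at $-1$, so $\Xi$ is regular there. In both cases $\Xi$ is therefore holomorphic and bounded on $\mathbb C\setminus\{0\}$. It follows that $\Xi\equiv\Xi(1)=-P'(1)$.

At $\zeta=p^{-1/2}$ we have $Q=wz/2$, while $w(1)=0$. Hence
$$
\kappa=\frac12\int_1^{p^{-1/2}}(wz'-zw')\,d\zeta=-\frac k2P'(1)\ln(1/p)=\frac{J_*}2.
$$

**Step 4: Inequalities.** In the upper half $\Omega_+$ of $\Omega$ we have $V_y=-\operatorname{Im}w>0$. So $V\ge0$ near interior points of $I$, which gives the sub-mean inequality at those points. Across $\partial\Omega$ the function $V$ is $C^1$, and its Laplacian is nonnegative on both sides. The two endpoints of $I$ are removable by continuity. Hence $V$ is subharmonic.

The function $(Q-V)_y=y/(1-r)-V_y$ is harmonic in $\Omega_+$. It vanishes on the outer boundary, and its upper limit at every real boundary point is nonpositive because $V_y>0$. By the maximum principle it is nonpositive in $\Omega_+$. Integrating vertically up to $\partial\Omega$ gives $Q+\kappa-V\ge0$, which is (i).

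For real $\zeta>1$ we have $w<0$, and $Q$ is decreasing on the positive axis. In case (b), $w\,dz$ is invariant under $\zeta\mapsto-\zeta$. This proves (iii). $\blacksquare$

### B.3 Proof of Lemma A.1

Let $V$ be given by Lemma B.1. Put $X=(0,\infty)$ in case (a) and $X=\mathbb R$ in case (b), so that $V\le0$ on $X$.

**Step 1: Peak functions.** Fix $x_0\in(0,1]$. We construct $f_n\in\mathcal H$ with three properties:

1. On $X$, $f_n$ is a probability density that concentrates at $x_0$ as $n\to\infty$.
2. $\int_{\mathbb R\setminus X}f_n=0$.
3. $\|f_n\|\le\exp\{n(J_*/2+\eta/8)\}$ for large $n$.

We use Hörmander (1990, Theorem 4.4.2). If $\Psi$ is subharmonic on $\mathbb C$ and $\int|a|^2e^{-\Psi}<\infty$, then the equation $\bar\partial\omega=a$ has a solution with
$$
\int|\omega|^2e^{-\Psi}(1+|z|^2)^{-2}\le\int|a|^2e^{-\Psi}.
$$

Fix $\theta\in(0,1)$ with $\theta k^2/r<\eta/8$. Let $\chi$ be a smooth cutoff that equals one for $|z-x_0|\le1/n$, vanishes for $|z-x_0|\ge2/n$, and has gradient $O(n)$. Apply the theorem with $a=\bar\partial\chi$ and
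$$
\Psi=(1-\theta)nV+2\ln|z-x_0|.
$$
Since $V$ is continuous and $V(x_0)=0$, the right-hand side is at most $e^{o(n)}$.

The function $v=\chi-\omega$ is entire. Because $e^{-\Psi}$ is not integrable at $x_0$, we have $\omega(x_0)=0$ and $v(x_0)=1$. Moreover,
$$
\int|v|^2e^{-(1-\theta)nV}(1+|z|^2)^{-3}\le e^{o(n)}.
$$
The oscillation of $V$ on the disc of radius $1/(n(1+|z|))$ around $z$ tends to zero uniformly in $z$. The sub-mean inequality on these discs gives
$$
|v(z)|^2\le e^{o(n)}(1+|z|)^8e^{(1-\theta)nV(z)}.
$$

Define
$$
f^0(z)=v(z)\overline{v(\bar z)}\exp\{-\theta nk^2(z-x_0)^2/2\},
$$
which is entire and nonnegative on $\mathbb R$. In case (b), let $f^1=f^0$. In case (a), let $x_*\le0$ be the mean of the density proportional to $f^0$ on $(-\infty,0)$, and put
$$
f^1(z)=f^0(z)\frac{z-x_*}{x_0-x_*}.
$$
Then $\int_{-\infty}^0f^1=0$. The extra factor is positive on $X$ and has modulus at most $1+|z-x_0|/x_0$.

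In both cases $f^1(x_0)=1$ and
$$
|f^1(z)|\le e^{o(n)}(1+|z|)^9\exp\Big\{n\Big[(1-\theta)V(z)-\frac{\theta k^2}2\operatorname{Re}(z-x_0)^2\Big]\Big\}. \tag{B.3}
$$
Cauchy's estimate bounds the derivative of $f^1$ by $e^{o(n)}$ within distance $1/n$ of $x_0$. Hence $\int_Xf^1\ge e^{-o(n)}$. Put $f_n=f^1/\int_Xf^1$. Property 2 holds by construction, and property 1 follows from (B.3) because $V\le0$ on $X$.

By Lemma B.1(i), the bracket in (B.3) minus $Q(z)$ is at most
$$
\frac{J_*}2+\theta k^2\Big(x_0\operatorname{Re}z-\frac{r|z|^2}2\Big)\le\frac{J_*}2+\theta k^2\Big(\frac1r-\frac{r|z|^2}4\Big).
$$
Integrating gives property 3.

**Step 2: Testing $g$.** By (A.3), after reducing $\eta$ we may assume $t_0=0$. This shift changes $\int_0^Rg$ by $O(1)$. By (A.3) with $\theta=1/K$, there is a fixed integer $K$ such that
$$
S_r(g(\cdot-Rt))\le\exp\{-(J_*+\eta/2)n\}\qquad\text{for }0\le t\le1/K.
$$
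Together with (B.1) and property 3, this gives
$$
\Big|\int_{\mathbb R}g(R(x-t))f_n(x)\,dx\Big|\le Ce^{-\eta n/8}.
$$
In case (a), $g(R(x-t))$ is constant for $x\le0$. By property 2, the integral may thus be restricted to $X$ in both cases.

Integrating over $t\in[0,1/K]$ gives $\int_XHf_n\to0$, where $H(x)=\int_{x-1/K}^xg(Ry)\,dy$. The function $H$ is bounded by one and is 2-Lipschitz. Property 1 therefore implies $H(x_0)\to0$, uniformly in $g$. Summing over $x_0=1/K,2/K,\dots,1$ gives $R^{-1}\int_0^Rg\to0$. $\blacksquare$

### B.4 Proof of Lemma A.2

**Part (i).** Use case (a) of Lemma B.1 and write $J=J(r)$. For $f\in\mathcal H$, put
$$
A=\max_{[0,1]}|f|,\qquad B=C\sqrt n\,e^{-nJ/2}\|f\|,
$$
with $C$ from (B.1). The function $\ln|f|-nV$ is subharmonic in $\Omega\setminus I$. It is at most $\ln A$ on $I$ and at most $\ln B$ outside $\Omega$. By the maximum principle,
$$
|f|\le\max(A,B)\,e^{nV}\quad\text{on }\mathbb C.
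$$
If $A>B$, continuity of $V$ and Cauchy's estimate on discs of radius $1/n$ give $|f'|\le Ae^{o(n)}$ on $[0,1]$. It follows that $A\le e^{o(n)}\int_0^1|f|$, where the $o(n)$ terms do not depend on $f$.

For fixed $\delta>0$, Lemma B.1 gives $\int_{1+\delta}^\infty e^{nV}\le Ce^{-cn}$ with $c>0$. Hence, for large $n$ and all $f\in\mathcal H$,
$$
\Big|\int_{1+\delta}^\infty f\Big|\le\eta\int_0^1|f|+\sqrt{2kr}\,e^{-nJ/2}\|f\|.
$$
Apply the Hahn–Banach theorem in $L^1[0,1]\times\mathcal H$, normed by the right-hand side. It provides a function $g_1$ with $|g_1|\le\eta$ such that
$$
\Big|\int_0^1g_1f-\int_{1+\delta}^\infty f\Big|\le\sqrt{2kr}\,e^{-nJ/2}\|f\|\qquad\text{for all }f\in\mathcal H.
$$

Define $g(Rx)=g_1(x)\mathbb I\{0<x\le1\}-\mathbb I\{x>1+\delta\}$. By (B.1), $S_r(g)\le e^{-JR^2}$. The shifted function $g(\cdot-t_0)$ is admissible for $R'=t_0+(1+\delta)R$. If $\delta$ and the constant $\theta$ in (A.3) are small enough, it satisfies $S_r\le\exp\{-(1-\eta)JR'^2\}$ for all large $R'$.

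**Part (ii).** We first show that there is an absolute constant $C_0$ such that, for $d\ge1$ and every polynomial $\Pi$ of degree at most $d$,
$$
\big(\mathbb E\Pi(Z)^2\big)^{1/2}\le C_0^d\int_{\sqrt d/2}^{\sqrt d}|\Pi|\,\phi. \tag{B.4}
$$
Write $\Pi(\sqrt d\,x)=\sum_jb_jx^j$. Since $\mathbb EZ^{2j}\le d^j$ for $j\le d$, the left-hand side is at most $\sum_j|b_j|$. On a subset of $[1/2,1]$ of measure at least $1/4$, the function $|\Pi(\sqrt d\,x)|$ is at most four times its integral over $[1/2,1]$. Now (B.4) follows from (A.4) and the bound $\phi\ge e^{-d/2}/\sqrt{2\pi}$ on $[0,\sqrt d]$.

By (A.5), we can fix $r$ so small that
$$
(1-\eta/3)J(r)\ge\tfrac38(1-\eta/2)\ln(1/r),\qquad C_0r^{\eta/4}\le\tfrac12.
$$
Take $g$ from part (i) with $\eta/3$ in place of $\eta$, and let $d=\lfloor3(1-\eta)R^2/8\rfloor$. Then
$$
\sum_{j\le d}a_j^2\le r^{-d}S_r(g)\le r^{\eta d/2}.
$$
By (B.4), every polynomial $\Pi$ of degree at most $d$ satisfies
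$$
|\mathbb E[g(Z)\Pi(Z)]|\le2^{-d}\int_{\sqrt d/2}^{\sqrt d}|\Pi|\,\phi.
$$
The Hahn–Banach theorem gives a function $g_2$, supported on $[\sqrt d/2,\sqrt d]$ and bounded by $2^{-d}$, whose Hermite coefficients of orders $0,\dots,d$ equal those of $g$. For large $R$ this interval lies in $(t_0,R]$ and $2^{-d}\le\eta/3$. Thus $g-g_2$ is admissible, and its coefficients of orders $0,\dots,d$ vanish. $\blacksquare$
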